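\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb{C}}
\newcommand{\tmu}{\tilde{\mu}}
\newcommand{\wopt}{\omega_{\mathrm{opt}}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Arg}{Arg}

\title{An Elementary Convergence Analysis of Optimal SOR for Consistently Ordered 2-Cyclic Matrices with Jacobi Spectrum on a Complex Segment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Suppose that the Jacobi eigenvalues of a consistently ordered 2-cyclic matrix lie on a complex line segment $[-\tmu,\tmu]$ and include its endpoints. Hocking and Greif bounded the spectral radius of optimal SOR for such a matrix from both sides, in terms of the modulus and phase of $\tmu-1$. Their proof applies the maximum modulus principle on a slit domain. We obtain their theorem, with a slightly better constant, from one exact formula and the triangle inequality. We also give a short proof of the known formula for the optimal complex relaxation parameter, so the argument relies on no earlier result about SOR.
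\end{abstract}

\vskip 2mm
\noindent{\bf Keywords.} successive overrelaxation (SOR), consistent ordering, complex relaxation parameter, asymptotic convergence rate

\vskip 2mm
\noindent{\bf Mathematics Subject Classification.} 65F10, 65N22

\section{Introduction}

Successive overrelaxation (SOR) solves a linear system $Ax=b$, with $A\in\C^{n\times n}$, by means of the splitting $A=D-E-F$. Here $D$ is diagonal and nonsingular, $E$ is strictly lower triangular, and $F$ is strictly upper triangular. One step with relaxation parameter $\omega\in\C$ multiplies the error by $\mathcal L_\omega$, and one step of the Jacobi method multiplies it by $\mathcal J$, where
\[
\mathcal L_\omega=(D-\omega E)^{-1}\bigl(\omega F+(1-\omega)D\bigr),
\qquad
\mathcal J=D^{-1}(E+F).
\]
We write $\sigma(B)$ for the spectrum of a matrix $B$, $\rho(B)$ for its spectral radius, and $R_\infty(B)=-\log\rho(B)$ for the associated convergence rate. A parameter is \emph{optimal} if it minimizes $\rho(\mathcal L_\omega)$ over $\omega\in\C$.

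\begin{definition}\label{def:co}
The matrix $A$ is \emph{2-cyclic} if a symmetric permutation brings it to a $2\times2$ block form whose two diagonal blocks are diagonal matrices. It is also \emph{consistently ordered} if the characteristic polynomial of $D^{-1}(tE+t^{-1}F)$ is the same for all $t\neq0$.
\end{definition}

\noindent
This is the usual notion of consistent ordering \cite[ch.~4]{Varga}. A matrix already in the block form satisfies it, as conjugating $\mathcal J$ by $\operatorname{diag}(I,tI)$ shows.\footnote{Definition 1.1 of \cite{HG} mentions only the permutation, and it has to be understood that SOR is run in the permuted order or another consistent one. For example, let $D=I$ and let $\mathcal J$ have rows $(0,1,0,0)$, $(1,0,1,0)$, $(0,0,0,1)$, $(-1,0,-1,0)$. Then $A$ is 2-cyclic and $\mathcal J^4=0$, but $\mathcal L_1$ has characteristic polynomial $\lambda(\lambda^3-\lambda+1)$, so \eqref{eq:opt} fails.}

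For consistently ordered 2-cyclic matrices with $\sigma(\mathcal J)\subset(-1,1)$, the theory of Young \cite{Young} and Varga \cite{Varga} gives the optimal parameter $\wopt$ and the relation
\begin{equation}\label{eq:classical}
R_\infty(\mathcal L_{\wopt})\sim2\sqrt2\,\sqrt{1-\rho(\mathcal J)},\qquad\rho(\mathcal J)\to1^-,
\end{equation}
where $\sim$ means that the ratio tends to $1$. Complex-shifted systems lead to the more general hypothesis
\begin{equation}\label{eq:segment}
\pm\tmu\in\sigma(\mathcal J)\subseteq[-\tmu,\tmu]=\{x\tmu:-1\le x\le1\},\qquad\tmu\in\C,\quad\re\tmu\ge0.
\end{equation}
Optimal complex parameters go back to Kredell \cite{Kredell}; see also \cite{HS} for more general spectra. Under \eqref{eq:segment} it is known that
\begin{equation}\label{eq:opt}
\wopt=\frac{2}{1+\sqrt{1-\tmu^2}},\qquad\rho(\mathcal L_{\wopt})=|1-\wopt|.
\end{equation}

Taking \eqref{eq:opt} from the literature, Hocking and Greif \cite[Theorem~2.2]{HG} bounded $1-\rho(\mathcal L_{\wopt})$ above and below by multiples of $\sqrt{|1-\tmu|}$ that depend on the phase of $\tmu-1$. Theirs is the only proof of these bounds that we know of. It first estimates $|\wopt-2|$, by applying the maximum modulus principle to an auxiliary function on a slit domain and examining three pieces of the boundary. It then compares $|\wopt-2|$ with $1-|1-\wopt|$.

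We show that the first stage can be dropped. From the second we keep two ideas, the rationalization in \eqref{eq:rationalize} and the use of the polar form of $\sqrt{1-\tmu^2}$. Combined with a classical consequence of the parallelogram law, they give an exact formula from which both bounds follow by the triangle inequality.

Section~\ref{sec:conv} contains the whole proof, including a proof of \eqref{eq:opt}. Section~\ref{sec:example} illustrates the result on the model problem of \cite{HG}, and Section~\ref{sec:conc} concludes.

\section{Convergence Analysis}\label{sec:conv}

The estimate concerns a single complex number $z$, which will later be $\tmu$. Square roots are principal, so they have nonnegative real part. Arguments lie in $(-\pi,\pi]$, with $\Arg0=0$. For $R\ge0$, the constants of \cite{HG} can be written as
\begin{equation}\label{eq:constants}
c_R=\frac{1}{\sqrt2\,\bigl(\sqrt R+\max\{2-R,R\}^{-1/2}\bigr)},
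\qquad
c_R^*=\frac{c_R}{1+\sqrt{R(2+R)}}\le\frac{c_R}{1+R}.
\end{equation}
Both are positive and equal $1$ at $R=0$. Both decrease with $R$, because $\sqrt R+1/\sqrt{2-R}$ increases on $[0,1]$ and $\sqrt R+1/\sqrt R$ increases on $[1,\infty)$.

\begin{lemma}\label{lem:exact}
Let $\re z\ge0$, and put
\[
s=\sqrt{1-z^2},\quad r=|z-1|,\quad q=|z+1|,\quad
\delta=|\Arg(z-1)|,\quad\beta=\tfrac12|\Arg(z+1)|.
\]
Then:
\begin{itemize}
\item[(i)] $\displaystyle 1-\left|\frac{1-s}{1+s}\right|=2\sqrt2\,\kappa\,\sin\Bigl(\frac\delta2+\beta\Bigr)\sqrt r$, \ where \ $\displaystyle\kappa=\frac{\sqrt{2q}}{(r+q)\,|1+s|}$;
\item[(ii)] $\displaystyle\frac{c_r}{1+r}\le\kappa\le1$.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{Claim (i).} By the parallelogram law, $(|1+w|+|1-w|)^2=2\,(1+|w^2|+|1-w^2|)$ for all $w\in\C$. The right side is the same for $w=s$ and $w=z$, so $|1+s|+|1-s|=r+q$. (This identity is an old exercise; see \cite[ch.~III]{Hardy}.) Hence
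\begin{equation}\label{eq:rationalize}
1-\left|\frac{1-s}{1+s}\right|
=\frac{|1+s|^2-|1-s|^2}{(r+q)\,|1+s|}
=\frac{4\re s}{(r+q)\,|1+s|}.
\end{equation}
The numbers $z-1$ and $z+1$ have the same imaginary part, so $s^2=-(z-1)(z+1)=-rq\,e^{\pm i(\delta+2\beta)}$. Since $\re s\ge0$ and $0\le\delta/2+\beta\le\pi$, it follows that $\re s=\sqrt{rq}\,\sin(\delta/2+\beta)$. This proves (i).

\vskip 2mm
\noindent\emph{Claim (ii).} The triangle inequality and $\re z\ge0$ give $\max\{2-r,r\}\le q\le2+r$. Also $1\le|1+s|\le1+\sqrt{rq}$, since $\re s\ge0$ and $|s|=\sqrt{rq}$. The sum $r+q$ is at least $2$ and at least $q$, hence at least $\sqrt{2q}$. Therefore
\[
1\ \ge\ \kappa\ \ge\ \frac{\sqrt{2q}}{(2+2r)(1+\sqrt{rq})}
\ =\ \frac{1}{(1+r)\,\sqrt2\,(\sqrt r+q^{-1/2})}
\ \ge\ \frac{c_r}{1+r}.\qedhere
\]
\end{proof}

\begin{remark}
Lemma~\ref{lem:exact} takes the place of \cite[Lemma~2.1]{HG}. A reader who accepts \eqref{eq:opt} as known, as is done there, can go straight to Theorem~\ref{thm:main}.
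\end{remark}

Next we prove \eqref{eq:opt}. The first step is Young's eigenvalue relation \cite{Young}, with its usual derivation. The sum of fractions in the last step is a standard device for locating zeros of polynomials, familiar from Laguerre's theorem on polar derivatives \cite{Marden}.

\begin{lemma}\label{lem:opt}
Let $A$ be consistently ordered and 2-cyclic, and assume \eqref{eq:segment}. Put $s=\sqrt{1-\tmu^2}$ and $\wopt=2/(1+s)$. Then, for every $\omega\in\C$,
\[
\rho(\mathcal L_\omega)\ \ge\ \rho(\mathcal L_{\wopt})=|1-\wopt|=\left|\frac{1-s}{1+s}\right|.
\]
\end{lemma}

\begin{proof}
Let $p_\mu(t)=t^2-\omega\mu t+\omega-1$, and let $\mu_1,\dots,\mu_n$ be the eigenvalues of $\mathcal J$. Since $\det(D-\omega E)=\det D$, Definition~\ref{def:co} gives
\[
\det(t^2I-\mathcal L_\omega)
=\det\bigl((t^2+\omega-1)I-\omega t\,D^{-1}(tE+t^{-1}F)\bigr)
=\prod_{j=1}^n p_{\mu_j}(t)
\]
for $t\ne0$, and the outer terms agree at $t=0$ by continuity. So the eigenvalues of $\mathcal L_\omega$ are the squares of the roots of the $p_{\mu_j}$. Put $\tau=\tmu/(1+s)$, and note that
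\[
\tau^2=\frac{1-s}{1+s}=\wopt-1,\qquad\wopt\,\tmu=2\tau,\qquad\tmu\tau=1-s.
\]

Suppose $\omega=\wopt$. Each $\mu_j$ equals $\tmu\cos\phi$ for some real $\phi$, and then $p_{\mu_j}(t)=t^2-2\tau t\cos\phi+\tau^2$ has the roots $\tau e^{\pm i\phi}$. Thus $\rho(\mathcal L_{\wopt})=|\tau|^2$.

Suppose $\omega\ne\wopt$ and $\rho(\mathcal L_\omega)<|\tau|^2$. Then both roots $t_1,t_2$ of $p_{\tmu}$ have modulus less than $|\tau|$. Hence $p_{\tmu}(\tau)=s\omega+\wopt-2=s(\omega-\wopt)$ is nonzero, and
\[
\frac{\tau+t_1}{\tau-t_1}+\frac{\tau+t_2}{\tau-t_2}
=\frac{2(\tau^2-t_1t_2)}{p_{\tmu}(\tau)}
=\frac{2(\wopt-\omega)}{s(\omega-\wopt)}
=-\frac2s.
\]
The terms on the left have real parts $(|\tau|^2-|t_j|^2)/|\tau-t_j|^2>0$, whereas $\re(-2/s)\le0$. This is a contradiction.
\end{proof}

The theorem of Hocking and Greif now follows. In their statement $R$ is implicitly the radius of a disk about $1$ that contains $\tmu$; we make this explicit.

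\begin{theorem}\label{thm:main}
Let $A$ be consistently ordered and 2-cyclic, and assume \eqref{eq:segment}. Let $R\ge|1-\tmu|$ and $\delta=|\Arg(\tmu-1)|$. Let $\beta_m$ and $\beta_M$ be a minimizer and a maximizer of $\sin(\delta/2+\beta)$ over $0\le\beta\le\frac12\arctan|\im\tmu|$. Then the parameter $\wopt$ in \eqref{eq:opt} is optimal, $\rho(\mathcal L_{\wopt})=|1-\wopt|$, and
\begin{equation}\label{eq:main}
2\sqrt2\,c_R^*\sin\Bigl(\frac\delta2+\beta_m\Bigr)\sqrt{|1-\tmu|}
\ \le\ 1-\rho(\mathcal L_{\wopt})\ \le\
2\sqrt2\,\sin\Bigl(\frac\delta2+\beta_M\Bigr)\sqrt{|1-\tmu|}.
\end{equation}
The constant $c_R^*$ may be replaced by $c_R/(1+R)$. Moreover, $\rho(\mathcal L_{\wopt})=1$ if $\tmu\in[1,\infty)$, and $\rho(\mathcal L_{\wopt})<1$ otherwise.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:opt} gives \eqref{eq:opt}. Lemma~\ref{lem:exact} with $z=\tmu$, together with \eqref{eq:constants} and $r\le R$, then gives
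\begin{equation}\label{eq:exact}
1-\rho(\mathcal L_{\wopt})=2\sqrt2\,\kappa\,\sin\Bigl(\frac\delta2+\beta\Bigr)\sqrt{|1-\tmu|},
\qquad c_R^*\le\frac{c_R}{1+R}\le\kappa\le1.
\end{equation}
Here $\beta=\frac12|\Arg(\tmu+1)|\le\frac12\arctan|\im\tmu|$, because $\re(\tmu+1)\ge1$. This proves \eqref{eq:main} with either constant. Finally, $0\le\delta/2+\beta<\pi$, so the sine in \eqref{eq:exact} is positive unless $\delta=\beta=0$. That happens exactly when $\tmu\in[1,\infty)$, and then the sine is zero.
\end{proof}

The asymptotic form of the result, also stated in \cite{HG}, can be read off from \eqref{eq:exact}.

\begin{corollary}\label{cor:rate}
Under the hypotheses of Theorem~\ref{thm:main}, as $\tmu\to1$ with $\tmu\notin[1,\infty)$,
\[
R_\infty(\mathcal L_{\wopt})\sim2\sqrt2\,\sin\Bigl(\frac\delta2\Bigr)\sqrt{|1-\tmu|}.
\]
\end{corollary}

\begin{proof}
Take $R=r=|1-\tmu|$ in \eqref{eq:exact}, so that $\kappa\to1$. Since $\beta\le\frac12|\im\tmu|=\frac r2\sin\delta\le r\sin(\delta/2)$, the ratio $\sin(\delta/2+\beta)/\sin(\delta/2)$ differs from $1$ by at most $r$. Now use $-\log\rho\sim1-\rho$ as $\rho\to1^-$.
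\end{proof}

\begin{remark}
The bound on the ratio of sines does not depend on $\delta$, so $\tmu$ may approach $1$ tangentially to $[1,\infty)$. For real $\tmu<1$ we have $\delta=\pi$, and the corollary becomes \eqref{eq:classical}.
\end{remark}

\section{Example: the damped Helmholtz equation}\label{sec:example}

The model problem in \cite{HG} is $-\Delta u-(1-i\alpha)k^2u=f$ on the unit square, with Dirichlet boundary conditions and constants $\alpha,k>0$. The five-point scheme with mesh size $h$, in red-black order, has a consistently ordered 2-cyclic matrix. For small $h$ it satisfies \eqref{eq:segment} with
\[
\tmu=\frac{\cos(\pi h)}{1-(1-i\alpha)k^2h^2/4}=1+\frac{\zeta h^2}{4}+\mathcal O(h^4),
\qquad\zeta=(1-i\alpha)k^2-2\pi^2.
\]
Since $\zeta$ is not real and $2|\tmu-1|\sin^2(\delta/2)=|\tmu-1|-\re(\tmu-1)$, Corollary~\ref{cor:rate} yields, for fixed $\alpha$ and $k$,
\[
R_\infty(\mathcal L_{\wopt})\sim h\sqrt{|\zeta|-\re\zeta},\qquad h\to0.
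\]
When $\alpha$ is small and $k^2\gg2\pi^2$, the right side is approximately $\alpha kh/\sqrt2$. This is the rate derived and tested numerically in \cite[Section~3]{HG}.

\section{Concluding remarks}\label{sec:conc}

The bounds of \cite{HG} come from the triangle with vertices $-1$, $1$ and $\tmu$. In \eqref{eq:exact}, its angles determine the sine, and its side lengths $2$, $r$ and $q$ control the factor $\kappa$. Every estimate is made at the single point $\tmu$, so analyticity plays no part. The choice of branch matters only through $\re s\ge0$, and this one inequality is also what makes $\wopt$ optimal.

\end{document}
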